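# Sharp growth conditions for non-convex sweeping processes with monotone and gradient drifts

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how fast a maximal monotone drift may grow if a prox-regular sweeping process is always to have a global solution. The state space is a Hilbert space of dimension $d$, $2\le d\le\infty$, the set moves absolutely continuously, and the minimal section of the drift is bounded by $g(\|x\|)$ with $g$ non-decreasing. For general operators, the exact condition is $\int^\infty ds/g=\infty$. For convex subdifferentials, with the bound imposed on the moving set, it is $\int^\infty ds/\sqrt g=\infty$. If the bound is imposed on the whole space and $g(s)/s^2$ is eventually non-decreasing, the exact condition for subdifferentials becomes $\int^\infty(\log s)^{2/d}\,ds/\sqrt g=\infty$. The critical growth is then $\|x\|^2(\log\|x\|)^{2+4/d}$, which depends on the dimension. Sharpness is shown by solutions that escape to infinity in finite time inside a fixed or slowly translated tube.

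## KEYWORDS

Sweeping process; prox-regular set; maximal monotone operator; convex potential; global existence; finite-time blow-up

## 1. Introduction

Moreau's sweeping process [1] describes a point of a Hilbert space $H$ which is dragged by a moving convex set:

$$\dot x(t)\in-N_{C(t)}(x(t))\ \text{ a.e. }t\in[0,T],\qquad x(0)=x_0\in C(0).$$

The theory extends to prox-regular sets and to perturbed inclusions, where the perturbation is usually required to grow at most linearly (see, e.g. [2,3]). Adly and Le [4] considered the problem

$$\dot x(t)\in-Ax(t)-N_{C(t)}(x(t))\ \text{ a.e. }t\in[0,T],\qquad x(0)=x_0\in C(0),\tag{1}$$

with $A$ maximal monotone and $C(t)$ uniformly prox-regular. They obtained global solutions in two situations. In the first, the minimal section $A^0$ has linear growth on the moving set [4, Theorem 3.2]. In the second, no growth is prescribed, but $A=\partial\varphi$ is a convex subdifferential and the sets $C(t)\subset\operatorname{int}(\operatorname{dom}A)$ increase with $t$ [4, Theorem 3.6]; see also [5] for fixed sets. More recently, linear growth has been dispensed with for some perturbed inclusions on a fixed convex set [6]. We know of no earlier result that locates the threshold for (1) with non-convex sets.

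Let $d:=\dim H\ge2$, with $2/d:=0$ if $H$ is infinite-dimensional. Let $g:\mathbb R_+\to(0,\infty)$ be non-decreasing, and put $\operatorname{rge}C:=\bigcup_{0\le t\le T}C(t)$. A growth bound can be imposed on the moving set,

$$\operatorname{rge}C\subset\operatorname{dom}A,\qquad\|A^0x\|\le g(\|x\|)\quad\text{for all }x\in\operatorname{rge}C,\tag{2}$$

or on the whole space,

$$\operatorname{dom}A=H,\qquad\|A^0x\|\le g(\|x\|)\quad\text{for all }x\in H.\tag{3}$$

We prove that all the problems (1) in each class below have a solution on $[0,T]$ if and only if the corresponding integral diverges. In the last row, the 'if' part for finite $d$ assumes that $g(s)/s^2$ is non-decreasing for large $s$.

| Operator | Bound | Integral | Critical growth | Theorems |
|---|---|---|---|---|
| maximal monotone | (2) or (3) | $\int^\infty ds/g(s)$ | $s\log s$ | 3.4(i), 4.3 |
| $\partial\varphi$ | (2) | $\int^\infty ds/\sqrt{g(s)}$ | $s^2(\log s)^2$ | 3.4(ii), 4.5(i) |
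| $\partial\varphi$ | (3) | $\int^\infty(\log s)^{2/d}\,ds/\sqrt{g(s)}$ | $s^2(\log s)^{2+4/d}$ | 3.6, 4.5(ii) |

The first integral is the classical Osgood–Wintner test for differential equations [7]. Thus monotonicity gives no protection against blow-up, even for a fixed planar set with an arbitrarily large prox-regularity constant. For convex sets, by contrast, every $g$ is admissible (Remark 1).

The second integral has the form of the Keller–Osserman condition [8,9]. Convex potentials with quadratically growing gradients are therefore admissible for every absolutely continuous motion. However, the expansion hypothesis of [4, Theorem 3.6] cannot simply be dropped, since an arbitrarily slow translation can send the solution to infinity.

The third row is the main result. Informally, a point squeezed between a moving wall and a slope of size $M$ can be ejected at speed $\sqrt M$. To escape, it must meet steep slopes while $\varphi$ remains comparatively small. By convexity, each such slope extends to a half-space, which (3) forces to stay away from the origin. The number of scales at which this can happen is limited by a packing problem for caps, and this brings in the dimension. The packing bound (Lemma 3.5) uses caps of a parallel body, an idea going back to Dudley [10] and Bronshtein and Ivanov [11]. The matching example follows a curve which realizes the packing at all scales (Lemma 4.4).

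Section 2 fixes the notation. Section 3 contains the existence theorems and Section 4 the examples of blow-up. Some final comments are collected in Section 5.

## 2. Notations and preliminaries

We write $\mathbb B$ for the closed unit ball of $H$, $\mathbb B(x,\rho):=x+\rho\mathbb B$, and $\operatorname{haus}$ for the Hausdorff distance. For a closed set $S$ and $x\in S$, the proximal normal cone $N_S(x)$ consists of the vectors $\zeta$ such that, for some $c\ge0$, $\langle\zeta,y-x\rangle\le c\|y-x\|^2$ for all $y\in S$. Prox-regularity is used only through the following characterization.

**Proposition 2.1 [12]:** *A non-empty closed set $S$ is $r$-prox-regular if and only if, for every $x\in S$ and every unit vector $\zeta\in N_S(x)$, the open ball with centre $x+r\zeta$ and radius $r$ does not meet $S$. Equivalently, $\langle\zeta,y-x\rangle\le\|y-x\|^2/(2r)$ for all $y\in S$.*

If $A$ is maximal monotone and $x\in\operatorname{dom}A$, then $A^0x$ is the element of least norm of $Ax$.

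**Proposition 2.2 [13,14]:** *Let $A,B$ be maximal monotone operators on $H$.*

1. *If $\operatorname{dom}A\cap\operatorname{int}(\operatorname{dom}B)\ne\emptyset$, then $A+B$ is maximal monotone.*
2. *If the range of $A$ is bounded, then $\operatorname{dom}A=H$.*

*Moreover, every continuous monotone map from $H$ to $H$ is maximal monotone.*

**Definition 1:** A *solution* of (1) is an absolutely continuous map with $x(t)\in C(t)$ for all $t$ which satisfies (1). A *selection* for it is a map $\xi$, defined almost everywhere, with $\xi(t)\in Ax(t)$ and $-\dot x(t)-\xi(t)\in N_{C(t)}(x(t))$. Problem (1) *blows up before $T$* if, for some $T_*<T$, a map $x:[0,T_*)\to H$ solves it on each $[0,T']$ with $T'<T_*$, and $\|x(t)\|\to\infty$ as $t\uparrow T_*$.

For a smooth map $f$ and a positive function $m$ on a half-line, we write $f=O_*(m)$ if $f^{(j)}(s)=O(m(s)s^{-j})$ as $s\to\infty$, for every $j\ge0$. Such estimates can be multiplied. If $f=O_*(m)$ and $m=O(\|f\|)$, the chain rule gives

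$$\frac f{\|f\|}=O_*(1),\qquad\frac f{\sqrt{1+\|f\|^2}}=O_*(1).\tag{4}$$

## 3. Existence of global solutions

We work under the standing hypotheses of [4], with $r>0$ fixed.

**Assumption 1:** All the sets $C(t)$, $0\le t\le T$, are non-empty, closed and $r$-prox-regular.

**Assumption 2:** One has $\operatorname{haus}(C(t),C(s))\le v(t)-v(s)$ for $0\le s\le t\le T$, where $v$ is non-decreasing and absolutely continuous, with $v(0)=0$.

**Assumption 3:** The operator $A$ is maximal monotone.

We take the following facts from that paper.

**Proposition 3.1 [4, Theorems 3.2 and 3.3]:** *Let Assumptions 1–3 hold and $x_0\in C(0)$.*

(i) *If $\operatorname{dom}A=H$ and $A^0$ is bounded, then (1) has a solution.*

(ii) *If $\operatorname{rge}C\subset\operatorname{int}(\operatorname{dom}A)$, then (1) has at most one solution.*

In particular, under (3) solutions are unique, and a problem which blows up before $T$ has no solution on $[0,T]$. The next estimate is standard (cf. [2] and [4, Lemma 3.1]).

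**Lemma 3.2:** *Under Assumptions 1–3, a solution $x$ with selection $\xi$ satisfies, almost everywhere,*

$$\langle\dot x+\xi,\dot x\rangle\le\dot v\,\|\dot x+\xi\|,\qquad\|\dot x\|\le2\|\xi\|+\dot v.\tag{5}$$

**Proof:** Take $t>0$ at which $\dot x$, $\dot v$ and $\xi$ are defined, and put $n:=\dot x(t)+\xi(t)$. For small $\varepsilon>0$ there is $c_\varepsilon\in C(t)$ with $\|c_\varepsilon-x(t-\varepsilon)\|\le\varepsilon\dot v(t)+o(\varepsilon)$. Since $-n$ is a proximal normal, $\langle n,x(t)-c_\varepsilon\rangle\le O(\varepsilon^2)$. Hence

$$\langle n,x(t)-x(t-\varepsilon)\rangle\le\varepsilon\dot v(t)\|n\|+o(\varepsilon).$$

This gives the first inequality. It implies $\|n\|^2\le(\dot v+\|\xi\|)\|n\|$, whence the second. $\square$

**Lemma 3.3:** *Let Assumptions 1–3 and (2) hold, and suppose that (1) has no solution on $[0,T]$. Choose an integer $k_0$ with $\|x_0\|\le2^{k_0}$. Then there are times $0=t_{k_0}<t_{k_0+1}<\dots<T$ and maps $x,\xi$ such that, for every $k>k_0$, $x$ is a solution on $[0,t_k]$ with selection $\xi$, and*

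$$\|x(t_k)\|=2^k,\qquad\|x\|\le2^k\ \text{ and }\ \|\xi\|\le2g(2^k)\ \text{ on }[0,t_k].$$

**Proof:** Put $R:=2g(2^k)$ and $A_k:=(A^{-1}+N_{R\mathbb B})^{-1}$. As $\|A^0x_0\|<R$, Proposition 2.2 shows that $A_k$ is maximal monotone, with range in $R\mathbb B$ and domain $H$.

We claim that $A_ky\subset Ay$ for $y\in\operatorname{rge}C\cap2^k\mathbb B$. If $\zeta\in A_ky$, then $\zeta\in A(y-\lambda\zeta)$ for some $\lambda\ge0$, where $\lambda=0$ unless $\|\zeta\|=R$. If $\lambda>0$, monotonicity gives $\langle A^0y-\zeta,\zeta\rangle\ge0$. This is impossible because $\|A^0y\|\le R/2$, and the claim follows.

Suppose that $x$ has been constructed up to $t_{k-1}$. By Proposition 3.1(i), it can be continued to $[t_{k-1},T]$ with $A_k$ in place of $A$. The continuation solves (1) as long as its norm is at most $2^k$. It must therefore reach the norm $2^k$ at a first time $t_k<T$, where we stop it. $\square$

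**Theorem 3.4:** *Let Assumptions 1–3 and (2) hold. Suppose that either*

(i) *$\int^\infty ds/g(s)=\infty$, or*

(ii) *$A=\partial\varphi$ with $\varphi$ proper, lower semi-continuous and convex, and $\int^\infty ds/\sqrt{g(s)}=\infty$.*

*Then (1) has a solution on $[0,T]$ for every $x_0\in C(0)$.*

**Proof:** Suppose not, and take $x,\xi,(t_k)$ from Lemma 3.3. The length of $x$ on $[t_{k-1},t_k]$ is at least $2^{k-1}$.

(i) By (5), $2^{k-1}\le4g(2^k)(t_k-t_{k-1})+v(T)$. Hence $\sum_k2^k/g(2^k)<\infty$, and the integral converges, a contradiction.

(ii) We refine the energy argument of [4, Theorem 3.6]. Fix $\bar y\in\operatorname{dom}A$, let $\bar\xi:=A^0\bar y$, and define

$$\Phi(y):=\varphi(y)-\varphi(\bar y)-\langle\bar\xi,y-\bar y\rangle\ge0,\qquad E:=\Phi\circ x,$$

$$W:=1+\|\bar\xi\|+\dot v,\qquad M_k:=1+\|\bar\xi\|+\sup_{[0,t_k]}\|\xi\|.$$

The sequence $(M_k)$ is non-decreasing and $M_k=O(g(2^k))$. By (2), $\varphi$ is Lipschitz on $\operatorname{rge}C\cap2^k\mathbb B$, so $E$ is absolutely continuous on $[0,t_k]$. The function $\tau\mapsto\varphi(x(\tau))-\langle\xi(t),x(\tau)\rangle$ is minimal at $\tau=t$, and therefore $\dot E=\langle\xi-\bar\xi,\dot x\rangle$ almost everywhere. By (5),

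$$\dot E+\|\dot x\|^2\le W(\|\dot x\|+M_k)\quad\text{a.e. on }[0,t_k].$$

Where $\|\dot x\|\ge2W$, this gives $\dot E+\|\dot x\|^2/2\le WM_k$. Elsewhere, $\dot E\le M_k\|\dot x\|\le2WM_k$ and $\|\dot x\|^2/(2W)\le2W$. In both cases,

$$\dot E+\frac{\|\dot x\|^2}{2W}\le4WM_k.\tag{6}$$

In particular, with $L:=E(0)+4\int_0^TW$,

$$E\le LM_k\quad\text{on }[0,t_k].\tag{7}$$

Set $\sigma_k:=\int_{t_{k-1}}^{t_k}W$ and $b_k:=2^k/\sqrt{M_k}$. The Cauchy–Schwarz inequality gives $4^{k-1}\le\sigma_k\int_{t_{k-1}}^{t_k}\|\dot x\|^2/W$. Integrating (6) and dividing by $M_k$, we obtain

$$\frac{b_k^2}{8\sigma_k}\le4\sigma_k+\frac{E(t_{k-1})}{M_k}-\frac{E(t_k)}{M_{k+1}}.$$

The last two terms telescope and $\sum\sigma_k<\infty$, so $\sum b_k^2/\sigma_k<\infty$. A second use of the Cauchy–Schwarz inequality yields

$$\sum_kb_k<\infty.\tag{8}$$

Since $M_k=O(g(2^k))$, the series $\sum2^k/\sqrt{g(2^k)}$ converges, contrary to the hypothesis. $\square$

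**Remark 1:** If the sets $C(t)$ are convex, no condition on $g$ is needed. Let $y$ solve (1) with $A=0$. By the monotonicity of $A$ and of $N_{C(t)}$, the map $x$ of Lemma 3.3 would satisfy $\frac12\frac d{dt}\|x-y\|^2\le g(\|y\|)\|x-y\|$, and would thus be bounded.

To make use of the stronger bound (3), we need a packing inequality.

**Lemma 3.5:** *Let $2\le d<\infty$. Let $u_1,\dots,u_N\in\mathbb B$ and let $\nu_1,\dots,\nu_N$ be unit vectors such that*

$$\theta_j:=\langle\nu_j,u_j\rangle>0,\qquad\langle\nu_j,u_k\rangle\le\tfrac34\theta_j\quad\text{for }j<k.$$

*Then $\sum_j\theta_j^{d/2}\le c_d$, where $c_d$ depends only on $d$.*

**Proof:** Assume first that $\|u_j\|\ge1/2$ for all $j$. Consider

$$Q_j:=\{y\in\mathbb B:\langle\nu_j,y\rangle>1-\theta_j/8\},\qquad S_j:=[\tfrac78u_j,u_j]+Q_j\subset2\mathbb B.$$

The form $\langle\nu_j,\cdot\rangle$ exceeds $1+\frac34\theta_j$ on $S_j$, and is at most $1+\frac34\theta_j$ on $S_k$ for $k>j$. So the sets $S_j$ are pairwise disjoint.

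The cap $Q_j$ contains an open rectangular box with one side of length $\theta_j/16$ and $d-1$ sides of length $\frac12\sqrt{\theta_j/d}$. The areas $F_i$ of its facets are all at least $c\,\theta_j^{d/2}$, with $c=c(d)>0$. Adding to the box a segment of length $l$, with direction cosines $\alpha_i$, increases its volume by $l\sum_i|\alpha_i|F_i\ge l\min_iF_i$. Here $l\ge1/16$, so $\operatorname{vol}S_j\ge c\,\theta_j^{d/2}/16$. Comparison with $\operatorname{vol}(2\mathbb B)$ proves this case.

In general, apply the first case to the vectors $2^iu_j$ for which $2^{-i-1}<\|u_j\|\le2^{-i}$. These indices contribute $O(2^{-id/2})$, and we sum over $i\ge0$. $\square$

**Theorem 3.6:** *Let $2\le d<\infty$ and let Assumptions 1 and 2 hold. Let $\varphi:H\to\mathbb R$ be convex and let $A=\partial\varphi$ satisfy (3). Suppose that $g(s)/s^2$ is non-decreasing for large $s$ and that*

$$\int^\infty\frac{(\log s)^{2/d}}{\sqrt{g(s)}}\,ds=\infty.\tag{9}$$

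*Then (1) has a unique solution on $[0,T]$ for every $x_0\in C(0)$.*

**Proof:** Uniqueness follows from Proposition 3.1(ii). Suppose that there is no solution, and keep the notation of the proof of Theorem 3.4(ii), with $\bar y=0$. Estimates (7) and (8) remain valid, since no integral condition was used to obtain them. By (3),

$$0\le\Phi(y)\le\langle A^0y-\bar\xi,y\rangle\le2\|y\|g(\|y\|)\quad\text{for all }y\in H.\tag{10}$$

Put $a_k:=2^k/\sqrt{g(2^k)}$. Then $a_k=O(b_k)$, and $(a_k)$ is eventually non-increasing.

For large $k$ we have $b_k\le1$, that is, $M_k\ge4^k$. We can then choose $t\le t_k$ with $\xi(t)-\bar\xi=m_k\nu_k$, where $\|\nu_k\|=1$ and $m_k\ge M_k/2$. Let $u_k:=2^{-k}x(t)\in\mathbb B$ and $\theta_k:=\langle\nu_k,u_k\rangle$. Since $m_k\nu_k\in\partial\Phi(2^ku_k)$ and $\Phi\ge0$,

$$\Phi(y)\ge m_k\big(\langle\nu_k,y\rangle-2^k\theta_k\big)\quad\text{for all }y\in H.\tag{11}$$

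Taking $y=0$ shows that $\theta_k\ge0$. Taking $y=s\nu_k$ and using (10), we get

$$M_k\le8g(s)\quad\text{whenever }s>0\text{ and }s\ge2^{k+1}\theta_k.\tag{12}$$

Writing (11) for an index $j<k$ at $y=2^ku_k$ and using (7), we get

$$\langle\nu_j,u_k\rangle\le\tfrac12\theta_j+2L\,2^{-k}M_k/M_j.\tag{13}$$

Let $I_n:=\{2n,\dots,3n-1\}$. We claim that, as $n\to\infty$,

$$n^{1+2/d}a_{3n}=O\Big(n^{1+2/d}2^{-n/4}+\sum_{k\in I_n}b_k\Big).\tag{14}$$

If $b_k<2^{-n/4}$ for some $k\in I_n$, this follows from $a_{3n}\le a_k=O(b_k)$. Otherwise $4^k\le M_k\le4^k2^{n/2}$ on $I_n$, and so $2^{-k}M_k/M_j\le2^{-n/2}$ for $j,k\in I_n$. Set

$$\lambda:=(2c_d/n)^{2/d},\qquad J:=\{k\in I_n:\theta_k>\lambda\}.$$

For large $n$ one has $2L\,2^{-n/2}\le\lambda/4$. By (13), Lemma 3.5 applies to the indices in $J$, and shows that $J$ has at most $n/2$ elements. For $k\in I_n\setminus J$ and $n$ large, (12) and the monotonicity of $g(s)/s^2$ give

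$$M_k\le8g(2\lambda\,2^k)\le32\lambda^2g(2^k).$$

Thus $b_k\ge a_{3n}/(6\lambda)$ for at least $n/2$ indices $k\in I_n$, which proves (14).

The sets $I_n$ with $n=2^i$ are disjoint. By (8) and (14), $\sum n^{1+2/d}a_{3n}$ converges when $n$ runs through the powers of two. Grouping the indices $3n\le k<6n$, we deduce that $\sum_kk^{2/d}a_k<\infty$. The integral in (9) over $[2^k,2^{k+1}]$ is at most $(k+1)^{2/d}a_k$, so (9) is contradicted. $\square$

In infinite dimension, the corresponding statement is contained in Theorem 3.4(ii).

## 4. Finite-time blow-up and sharpness of the growth conditions

In this section $2\le d\le\infty$, and $g$ is only assumed to be positive and non-decreasing. Two elementary lemmas provide the speed of the escaping solution and the constraint set.

**Lemma 4.1:** *Let $f:\mathbb R_+\to(0,\infty)$ be non-decreasing, with $\int_0^\infty ds/f<\infty$. There is a smooth function $V:(0,\infty)\to(0,\infty)$ such that*

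$$V\le f,\qquad\int_0^\infty\frac{ds}{V}<\infty,\qquad\lim_{s\to\infty}\frac{V(s)}s=\infty,\qquad\frac12\le\frac{sV'}V\le\frac32,\qquad V=O_*(V).$$

**Proof:** Set $V(s):=s/a(\log s)$, where

$$a(u):=3\int_0^\infty\operatorname{sech}\Big(\frac{u-\log\sigma}2\Big)\frac{d\sigma}{f(\sigma)}.$$

For $u=\log s$, the kernel exceeds $2/3$ on $[s/2,s]$, so $a(\log s)\ge s/f(s)$. By Fubini's theorem, $\int_0^\infty ds/V=\int_{\mathbb R}a<\infty$. By dominated convergence, $a(u)\to0$ as $u\to\infty$. Finally, $|\operatorname{sech}'|\le\operatorname{sech}$, and every derivative of $\operatorname{sech}$ is $O(\operatorname{sech})$. Hence $|a'|\le a/2$ and $a^{(j)}=O(a)$, which gives the last two properties. $\square$

**Lemma 4.2:** *Let $Y,\hat n$ be smooth $H$-valued maps on a half-line such that*

$$\|\hat n\|=1,\qquad\langle\hat n,Y'\rangle=0,\qquad\|Y(s)-Y(\sigma)\|\ge\tfrac34|s-\sigma|,$$

*and $Y'',\hat n',\hat n''\to0$ at $+\infty$. Let $r>0$. For all large $s_0$, the tube*

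$$\Gamma:=\bigcup_{s\ge s_0}\mathbb B\big(Y(s)+\hat n(s),1\big)$$

*is closed and $r$-prox-regular, and $-\hat n(s)\in N_\Gamma(Y(s))$ for $s\ge s_0$.*

**Proof:** Put $Z:=Y+\hat n$ and $R:=r+1$. For large $s_0$, one has $\|Z(s)-Z(\sigma)\|\ge|s-\sigma|/2$ and $\|Z''\|\le1/(4R)$ on $[s_0,\infty)$. The first inequality implies that $\Gamma$ is closed. Suppose that a unit vector $\zeta$ satisfies

$$(\sigma-s)\langle\zeta,Z'(s)\rangle\le0\quad\text{for all }\sigma\ge s_0.\tag{15}$$

By Taylor's formula,

$$\langle\zeta,Z(\sigma)-Z(s)\rangle\le\frac{(\sigma-s)^2}{8R}\le\frac{\|Z(\sigma)-Z(s)\|^2}{2R}.$$

So the open ball with centre $Z(s)+R\zeta$ and radius $R$ misses $Z([s_0,\infty))$, and the concentric open ball of radius $r$ misses $\Gamma$.

The vector $\zeta=-\hat n(s)$ is orthogonal to $Z'(s)$, which proves the last assertion. Now let $\zeta$ be any unit proximal normal to $\Gamma$ at a point $y\in\mathbb B(Z(s),1)$. It is normal to this ball, so $y=Z(s)+\zeta$. It is also a proximal normal to the curve $Z([s_0,\infty))+\zeta\subset\Gamma$, so (15) holds. Proposition 2.1 completes the proof. $\square$

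**Theorem 4.3:** *Suppose that $\int^\infty ds/g(s)<\infty$, and let $r,T>0$. There exist a continuous maximal monotone map $A:H\to H$ satisfying (3), a fixed $r$-prox-regular set $C(t)\equiv\Gamma$ and a point $x_0\in\Gamma$ such that (1) blows up before $T$.*

**Proof:** Take $V$ from Lemma 4.1 with $f=g/2$. Identify a plane of $H$ with $\mathbb C$, and define there

$$Az:=(1+i)V(|z|)\,z/|z|,\qquad A0:=0.$$

This map is continuous, because $V(s)\le V(1)\sqrt s$ for $s\le1$. Let $s=|z|>0$, $\lambda=sV'(s)/V(s)\in[\frac12,\frac32]$ and $h=(h_1+ih_2)z/|z|$. Then

$$\langle DA(z)h,h\rangle=\frac{V(s)}s\big(\lambda h_1^2+(\lambda-1)h_1h_2+h_2^2\big)\ge0,$$

so $A$ is monotone. Composing it with the orthogonal projection onto the plane, we obtain a continuous monotone map on $H$ which satisfies (3).

Lemma 4.2 applies to $Y(s):=s^{1-2i}$ and $\hat n(s):=(2+i)s^{-2i}/\sqrt5$. Let $\dot s=V(s)/5$, $s(0)=s_0$, and $x(t):=Y(s(t))$. Then

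$$\dot x+Ax=V(s)\Big(\frac{1-2i}5+1+i\Big)s^{-2i}=\frac{3V(s)}{\sqrt5}\,\hat n(s)\in-N_\Gamma(x).$$

The norm $\|x(t)\|=s(t)$ tends to infinity at $T_*=5\int_{s_0}^\infty ds/V$, and $T_*<T$ for large $s_0$. $\square$

The gradient examples rest on the following lemma, which is proved at the end of the section.

**Lemma 4.4:** *There exist $K\ge1$, $s_1\ge e$ and smooth maps $z,\nu:[s_1,\infty)\to H$, with $z=O_*(s)$ and $\nu=O_*(1)$, such that for all $s,\sigma\ge s_1$:*

(a) $s\le\|z(s)\|\le Ks$, $\ \|z(s)-z(\sigma)\|\ge|s-\sigma|$ *and* $1\le\|\nu(s)\|\le K$;

(b) $\langle\nu(s),z(s)\rangle\ge K^{-1}s(\log s)^{-2/d}$;

(c) $\langle\nu(s),z(\sigma)\rangle\le\langle\nu(s),z(s)\rangle$ *if* $\sigma\le s^4$;

(d) $\langle\nu(s),z(\sigma)\rangle\le\frac12\langle\nu(s),z(s)\rangle$ *if* $\sigma\le s/K$.

**Theorem 4.5:** *Let $r,T,\eta>0$, and suppose that*

$$\text{(i)}\quad\int^\infty\frac{ds}{\sqrt{g(s)}}<\infty\qquad\text{or}\qquad\text{(ii)}\quad\int^\infty\frac{(\log s)^{2/d}}{\sqrt{g(s)}}\,ds<\infty.$$

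*Then there exist a differentiable convex function $\varphi:H\to\mathbb R$ whose gradient is Lipschitz on bounded sets, an $r$-prox-regular set $\Gamma$, an $\eta$-Lipschitz map $u:[0,T]\to H$ and a point $x_0\in\Gamma+u(0)$ such that (1), with*

$$A=\nabla\varphi,\qquad C(t)=\Gamma+u(t),$$

*blows up before $T$. These data satisfy (2) in case (i) and (3) in case (ii).*

**Proof:** *Step 1: the trajectory.* Take $z,\nu,K,s_1$ from Lemma 4.4. For $s\ge s_1$, define the increasing function

$$\rho(s):=\frac s{8K}\ \text{ in case (i)},\qquad\rho(s):=\frac{s(\log s)^{-2/d}}{4K^2}\ \text{ in case (ii)}.$$

In case (ii), $1/\rho'=O((\log\rho)^{2/d})$. So in both cases a change of variable gives $\int^\infty ds/\sqrt{g(\rho(s))}<\infty$. Lemma 4.1 provides a function $V$ with

$$2KV(s)^2\le g(\rho(s))\quad\text{for }s\ge s_1.\tag{16}$$

Note that $s=o(V)$ and $V=O(s^{3/2})$. Let $\chi(\zeta):=\sqrt{1+\|\zeta\|^2}$, and set

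$$\xi:=z+V^2\nu,\qquad X:=z+\nabla\chi(\xi).$$

Then $\xi=O_*(V^2)$, and $V^2/2\le\|\xi\|\le2KV^2$ for large $s$. By (4), $\nabla\chi(\xi)=O_*(1)$, and hence $X'=O_*(1)$. Property (c) implies $\langle\nu,z'\rangle=0$. Since $D^2\chi(\zeta)\zeta=\zeta/\chi(\zeta)^3$, we get

$$\langle\xi,X'\rangle=\langle z,z'\rangle+\frac{\langle\xi,\xi'\rangle}{\chi(\xi)^3}=O(s).\tag{17}$$

*Step 2: the moving set.* For $\alpha\in(0,1]$ and large $s$, put

$$n:=\alpha VX'+\xi,\qquad\hat n:=n/\|n\|,\qquad b:=\langle X',\hat n\rangle\hat n.$$

Uniformly in $\alpha$, we have $\|n\|\ge V^2/4$ for large $s$, and $\langle X',n\rangle=O(V)$ by (17). Thus $\|b\|\le K'/V$ for large $s$, with $K'$ independent of $\alpha$. Fix $\alpha$ with $\alpha K'\le\eta$. By (4), $\hat n$ and $b$ are $O_*(1)$. Define

$$B(s):=\int_s^\infty b(\sigma)\,d\sigma,\qquad Y:=X+B.$$

Then $Y'=X'-b$ is orthogonal to $\hat n$, $Y''=O(1/s)$ and $Y'-z'\to0$. In view of (a), Lemma 4.2 applies on some half-line. From now on $s_0$ is large enough for all the estimates below, and $\Gamma$ is the corresponding tube.

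Let $\dot s=\alpha V(s)$ and $s(0)=s_0$. The function $s(\cdot)$ tends to infinity at $T_*=\int_{s_0}^\infty ds/(\alpha V)<T$. Put

$$x(t):=X(s(t)),\qquad u(t):=-B(s(t))\qquad\text{for }t<T_*,$$

and $u:=0$ on $[T_*,T]$. The map $u$ is continuous and $\|\dot u\|=\alpha V\|b\|\le\eta$ on $[0,T_*)$, so it is $\eta$-Lipschitz. Moreover, $x(t)=Y(s(t))+u(t)\in C(t)$, $\|x(t)\|\to\infty$, and

$$\dot x(t)+\xi(s(t))=n(s(t))\in-N_{C(t)}(x(t)).$$

It remains to find $\varphi$, with the required growth, such that $\nabla\varphi(X(s))=\xi(s)$ for $s\ge s_0$.

*Step 3: the potential.* For $s\ge s_0$, consider the affine function

$$\begin{aligned}\ell_s(y)&:=\tfrac12\|z(s)\|^2+\langle\xi(s),y-z(s)\rangle\\&\phantom{:}=\tfrac12\|y\|^2-\tfrac12\|y-z(s)\|^2+V(s)^2\langle\nu(s),y-z(s)\rangle,\end{aligned}$$

and let $\varphi_0:=\max\{0,\sup_{s\ge s_0}\ell_s\}$. We have $\ell_s(y)\le V(s)^2\big(2K\|y\|-\langle\nu(s),z(s)\rangle\big)$. Hence, by (b),

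$$\ell_s(y)>0\quad\Longrightarrow\quad\|y\|>\frac{s(\log s)^{-2/d}}{2K^2}.\tag{18}$$

On a bounded set, only a bounded range of $s$ therefore contributes. So $\varphi_0$ is finite, convex and Lipschitz on bounded sets.

We claim that $\ell_s(z(\sigma))\le\frac12\|z(\sigma)\|^2$ for all $s,\sigma\ge s_0$. If $\sigma\le s^4$, this follows from (c). If $\sigma>s^4$, it follows from

$$\|z(\sigma)-z(s)\|\ge s^4-s\ge2KV(s)^2,$$

which holds because $V^2=O(s^3)$. Consequently $\varphi_0(z(s))=\ell_s(z(s))$, and $\xi(s)\in\partial\varphi_0(z(s))$.

We smooth $\varphi_0$ by an infimal convolution, namely $\varphi:=(\varphi_0^*+\chi)^*$, where the star is the Fenchel conjugate. This function is proper, lower semi-continuous and convex, and $\varphi\le\varphi_0$. So it is finite and continuous. By the sum rule,

$$\zeta\in\partial\varphi(y)\iff\zeta\in\partial\varphi_0\big(y-\nabla\chi(\zeta)\big).\tag{19}$$

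As $\|\nabla\chi\|<1$, the operator $\partial\varphi$ is bounded on bounded sets. If $\zeta_i\in\partial\varphi(y_i)$ and $\|\zeta_i\|\le M$, then (19) and the monotonicity of $\partial\varphi_0$ give

$$\langle y_1-y_2,\zeta_1-\zeta_2\rangle\ge\langle\nabla\chi(\zeta_1)-\nabla\chi(\zeta_2),\zeta_1-\zeta_2\rangle\ge\frac{\|\zeta_1-\zeta_2\|^2}{(1+M^2)^{3/2}}.$$

Thus $\varphi$ is differentiable and $\nabla\varphi$ is Lipschitz on bounded sets. By (19), $\nabla\varphi(X(s))=\xi(s)$.

*Step 4: the growth bound.* Say that $s\ge s_0$ is *active near $y$* if $\ell_s(y')>0$ for some $y'$ with $\|y'-y\|<1$. On the open unit ball around $y$, the function $\varphi_0$ is the supremum of $0$ and of the active functions $\ell_s$. By (19) and (16),

$$\|\nabla\varphi(y)\|\le\sup_{s\text{ active near }y}\|\xi(s)\|\le\sup_{s\text{ active near }y}g(\rho(s)),$$

where an empty supremum is $0$. It is enough to show that $\rho(s)\le\|y\|$ for every active $s$.

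In case (ii), (18) gives $\|y\|\ge2\rho(s)-1\ge\rho(s)$ for any $y\in H$. This proves (3).

In case (i), let $y\in\operatorname{rge}C$. Since $\|B\|\le1/2$ on $[s_0,\infty)$, there is $\sigma\ge s_0$ with $\|y-z(\sigma)\|\le4$. Suppose that $s\ge4K\sigma$ and $\|y'-y\|<1$. Then $\|y'\|\le K\sigma+5\le\|z(s)\|/2$. By (d) and (b),

$$\langle\nu(s),y'-z(s)\rangle\le5K-\tfrac12\langle\nu(s),z(s)\rangle\le0.$$

Hence $\ell_s(y')\le\langle z(s),y'\rangle-\frac12\|z(s)\|^2\le0$. Every active $s$ therefore satisfies $s<4K\sigma$, and $\rho(s)<\sigma/2\le\sigma-4\le\|y\|$. This proves (2). $\square$

**Example 4.6:** Let $H=\mathbb R^d$ with $d\ge2$, and let $c>0$, $\beta\ge0$. Consider the differentiable convex functions with

$$\|\nabla\varphi(x)\|\le c\,(1+\|x\|)^2\log^\beta(e+\|x\|)\quad\text{for all }x\in\mathbb R^d.$$

If $\beta\le2+4/d$, then (1) with $A=\nabla\varphi$ has a unique solution whenever Assumptions 1 and 2 hold. This follows from Theorem 3.6, or from Theorem 3.4 when $\beta=0$. If $\beta>2+4/d$, Theorem 4.5 gives blow-up. The critical exponent is $4$ in the plane and $10/3$ in $\mathbb R^3$. If the bound is required only on $\operatorname{rge}C$, the critical exponent is $2$ for every $d\ge2$.

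**Proof of Lemma 4.4:** If $d=\infty$, identify a subspace of $H$ with $L^2(\mathbb R)$ and let $w(\tau):=(2/\pi)^{1/4}e^{-(\cdot-\tau)^2}$. All the derivatives of $w$ are bounded, and $\langle w(\tau),w(\tau+h)\rangle=e^{-h^2/2}$. Put $z(s):=s\,w(\log s)$ and $\nu(s):=w(\log s-1)$. Then

$$\langle\nu(s),z(se^h)\rangle=s\,e^{-1/2}e^{-h^2/2},$$

and (a)–(d) hold with $K=e^2$. From now on $d<\infty$.

*Step 1: a path which fills a paraboloid.* We construct a smooth map $\gamma=(P,\Omega):[1,\infty)\to\mathbb R^{d-2}\times\mathbb R_+$, whose derivatives of each positive order are bounded, such that

$$\Omega'\ge0,\qquad\tfrac12\le\|\gamma'\|\le1,\qquad P=O(\tau^{1/d}),\qquad\Omega=O(\tau^{2/d}),\tag{20}$$

$$\|\gamma(\tau+h)-\gamma(\tau)\|\ge\tfrac18\min\{h,1\}\quad\text{for }h\ge0.\tag{21}$$

The grid $G_j:=\{0,\dots,\lfloor\sqrt j\rfloor\}^{d-2}$, which is a single point if $d=2$, has a nearest-neighbour Hamiltonian path starting at $0$ (run back and forth through its rows). For $j=0,1,\dots$, follow this path at height $2j$, step up, follow it backwards at height $2j+1$, and step up again. This defines a self-avoiding lattice path $\bar\gamma$, which we parametrize by arc length $\tau\ge0$.

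Between the heights $2j$ and $2j+2$, the horizontal component lies in $[0,\sqrt j]^{d-2}$, and $\tau\ge\sum_{i<j}|G_i|\ge c\,j^{d/2}$. This gives the two growth estimates in (20).

Let $\gamma$ be the convolution of $\bar\gamma$ with a smooth probability density supported in $[-\frac1{10},\frac1{10}]$. On an interval of length $1/2$, $\gamma'$ stays in the segment joining two unit vectors which are equal or orthogonal. The points of such a segment have norm in $[1/\sqrt2,1]$. This proves (20), and also (21) for $h\le1/2$. For $h\ge1/2$, we have $\|\bar\gamma(\tau+h)-\bar\gamma(\tau)\|\ge1/(2\sqrt2)$, because disjoint lattice edges are at distance at least $1$. Since $1/(2\sqrt2)-1/5>1/8$, (21) follows.

*Step 2: rescaling.* Put

$$\delta(\tau):=\varepsilon\tau^{-1/d},\qquad p:=\delta P,\qquad\omega(\tau):=\varepsilon^2\log\tau+\int_1^\tau\delta^2\Omega'.$$

We have $\omega(4\tau)-\omega(\tau)\le\varepsilon^2\log4+\delta(\tau)^2\Omega(4\tau)$. By (20), we can fix $\varepsilon\in(0,\frac14]$ such that

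$$\|p(\tau)\|\le\tfrac14,\qquad\omega(4\tau)-\omega(\tau)\le\tfrac14\qquad\text{for all }\tau\ge1.\tag{22}$$

Implied constants may now depend on $\varepsilon$, but not on $\tau$ or $h$. Since $p'=\delta P'-p/(d\,\tau)$ and $\varepsilon^2/\tau\le\delta^2$,

$$\|p'\|\le\tfrac12,\qquad p',p''=O(\delta),\qquad0<\omega'\le2\delta^2,\qquad\omega''=O(\delta^2).\tag{23}$$

All the higher derivatives of $p$ and $\omega$ are bounded as well.

Below, functions written without an argument are evaluated at $\tau$, and $\Delta f:=f(\tau+h)-f(\tau)$, where always $\tau+h\ge1$. We claim that, for some $c_1>0$,

$$D:=\|\Delta p\|^2+\Delta\omega\ge c_1\delta^2\min\{h,1\}^2\quad(0\le h\le3\tau),\qquad\|p'\|^2+\omega'\ge c_1\delta^2.\tag{24}$$

Indeed, $\delta(\cdot)\ge\delta(\tau)/2$ on $[\tau,4\tau]$, so $\delta^2\Delta\Omega\le4D$. Next,

$$\delta(\tau+h)\Delta P=\Delta p+\big(1-(1+h/\tau)^{-1/d}\big)p,$$

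and the coefficient of $p$ lies between $0$ and $\log(1+h/\tau)\le\varepsilon^{-2}\Delta\omega$. As $\Delta\omega\le1/4$, it follows that $\delta^2\|\Delta P\|^2=O(D)$. The first inequality in (24) now follows from (21), because $\|\Delta P\|^2+\Delta\Omega\ge\min\{\|\Delta\gamma\|^2,1\}$. The second follows from $\|\gamma'\|\ge1/2$, $\delta\|P'\|\le\|p'\|+\varepsilon^{-2}\omega'$ and $\delta^2(\Omega')^2\le\omega'\le1$.

*Step 3: the curve and its normal.* Let $\kappa\in(0,1]$ and $\Lambda\ge1$ be constants, to be chosen in this order. Set

$$\psi:=\omega+\|p\|^2,\quad\mu:=\kappa\|p'\|^2+\omega',\quad\theta:=\mu/\Lambda,\quad q:=2p-\kappa p',\quad\lambda:=\theta-\langle q,p\rangle.$$

In $\mathbb R^2\times\mathbb R^{d-2}$, define

$$w:=(\cos\psi,\ \sin\psi,\ p),\qquad w^*:=(\lambda\cos\psi+\sin\psi,\ \lambda\sin\psi-\cos\psi,\ q).$$

Both maps are bounded together with each of their derivatives, $\|w^*\|\ge1$ and $\langle w^*,w\rangle=\theta$. By (22) and (23), $|\lambda|\le1$. Using $\Delta\psi=\Delta\omega+2\langle p,\Delta p\rangle+\|\Delta p\|^2$, one finds

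$$\begin{aligned}\langle w^*(\tau),w(\tau+h)\rangle-\theta={}&-\kappa\langle p',\Delta p\rangle-\|\Delta p\|^2-\Delta\omega\\&+(\Delta\psi-\sin\Delta\psi)+\lambda(\cos\Delta\psi-1).\end{aligned}$$

The second line is at most $(\Delta\psi)^2$. Since $\Delta\psi=\Delta\omega+\langle p(\tau)+p(\tau+h),\Delta p\rangle$, (22) gives $(\Delta\psi)^2\le2(\Delta\omega)^2+\frac12\|\Delta p\|^2$. Therefore

$$\langle w^*(\tau),w(\tau+h)\rangle\le\theta+F,\qquad F:=-\kappa\langle p',\Delta p\rangle-\tfrac12\|\Delta p\|^2-\Delta\omega+2(\Delta\omega)^2.\tag{25}$$

Note that $F$ does not depend on $\Lambda$.

Let $0\le h\le3\tau$. By (22), $F\le-\kappa\langle p',\Delta p\rangle-D/2$. If $h\le1$, Taylor's formula and (23) give $-\langle p',\Delta p\rangle\le O(\delta^2h^2)$. If $h\ge1$, then $-\langle p',\Delta p\rangle\le O(\delta\sqrt D)$. By (24), both bounds are $O(D)$. We can thus fix $\kappa$ so small that

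$$F\le-\tfrac14D\le-\tfrac14c_1\delta^2\min\{h,1\}^2\qquad(0\le h\le3\tau).\tag{26}$$

Put $c_2:=\kappa c_1$. There is a constant $K_1$ such that $c_2\delta^2\le\mu\le K_1\delta^2$ and

$$F\le-\mu h+K_1\delta^2h^2\quad(|h|\le1),\qquad F\le K_1\delta^2(1+|h|)^4\quad(h\le0).\tag{27}$$

The first bound is Taylor's formula together with (23). For the second, note that the first two terms of $F$ add up to at most $\frac12\|p'\|^2$. Also $\tau/(\tau+h)\le1+|h|$, so that $|\Delta\omega|\le2\delta^2|h|(1+|h|)$.

*Step 4: the choice of $\Lambda$.* Let $h_0:=\min\{1,c_2/(3K_1)\}$. We show that, for a large $\Lambda\ge1/h_0$,

$$\theta+F\le\theta e^{-\Lambda h}\quad(h\le3\tau),\qquad\theta+F\le\tfrac12\theta e^{-\Lambda h}\quad(h\le-h_0).\tag{28}$$

For $|h|\le h_0$, we use the inequality $e^{-t}-1+t\ge\frac13\min\{t^2,|t|\}$, valid for all real $t$. With (27), it gives

$$\theta(e^{-\Lambda h}-1)\ge-\mu h+\frac\mu3\min\{\Lambda h^2,|h|\}\ge-\mu h+\frac{\mu h^2}{3h_0}\ge F.$$

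For $h_0\le h\le3\tau$, (26) gives $\theta+F\le\delta^2(K_1/\Lambda-c_1h_0^2/4)$, which is negative for large $\Lambda$. For $h\le-h_0$, we have

$$\theta+F\le2K_1\delta^2\Big(\frac{2|h|}{h_0}\Big)^4,\qquad\tfrac12\theta e^{\Lambda|h|}\ge\frac{c_2\delta^2\Lambda^3h^4}{48}.$$

The first bound is smaller than the second for large $\Lambda$, uniformly in $\tau$ and $h$. This proves (28).

Finally, for $s=e^{\Lambda\tau}\ge s_1:=e^\Lambda$, define $z(s):=s\,w(\tau)$ and $\nu(s):=w^*(\tau)$. Then $z=O_*(s)$ and $\nu=O_*(1)$. The projection of $z(s)$ onto $\mathbb R^2$ has norm $s$, which gives (a) for large $K$. Property (b) follows from $\theta\ge c_2\delta^2/\Lambda$. If $\sigma=se^{\Lambda h}$, then $\sigma\le s^4$ means $h\le3\tau$. So (25) and (28) give (c), and also (d) once $K\ge e^\Lambda$. $\square$

## 5. Conclusion

In dimension at least two, the linear growth hypothesis for (1) can be replaced by integral tests on a time-independent bound $g$, and these tests cannot be weakened. General monotone drifts obey the same test as arbitrary differential equations, while convex gradients admit one more power of $\|x\|$. When the gradient is bounded on the whole space, the admissible growth gains a further factor $(\log\|x\|)^{4/d}$. The existence half of this last result uses the eventual monotonicity of $g(s)/s^2$. We have not determined the exact finite-dimensional test for functions $g$ without that property.
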